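\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{When Minimax Problems on Riemannian Manifolds Reduce to Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Riemannian gradient descent ascent solves nonconvex-strongly-concave minimax problems at rates in which the topology of the manifold plays no role. We ask whether such a problem can be rewritten over a compact convex set without creating spurious stationary points. We answer this for every closed connected manifold $\M\subset\R^N$ of dimension at least two. The cost of a reformulation is its dimension times the number of oracle calls it makes per evaluation. We prove that the optimal cost lies between $\omega/80$ and $O((N+d)\omega)$, where $d$ is the dimension of the maximizing variable and $\omega$ is the largest prime power dividing the Euler characteristic $\chi(\M)$. Thus the cost is unbounded on Stiefel manifolds with at least two columns, exponential on products of two-spheres, and polynomial on Grassmann manifolds with $\chi\neq0$, although $\chi$ can be exponentially large there too. These bounds are unconditional. The same constructions give the computational complexity on each fixed manifold with a computable projection: finding an approximate stationary point is CLS-complete if $\chi(\M)\ne0$ and PLS-complete if $\chi(\M)=0$.
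\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the minimax problem
\begin{align}\label{eq:1}
\min_{x\in\M}\max_{y\in\Y}f(x,y),
\end{align}
in which $\M\subset\R^N$ is a closed manifold and $\Y\subset\R^d$ is compact and convex. The objective is smooth and strongly concave in $y$. The goal is a point at which $\Phi(x)=\max_{y\in\Y}f(x,y)$ has a small Riemannian gradient. Huang and Gao \cite{hg} posed this problem on a general manifold. They showed that Riemannian gradient descent ascent reaches gradient norm $\epsilon$ in $O(\kappa^2\epsilon^{-2})$ steps, where $\kappa$ is a condition number. Their two applications lead to different manifolds.

\textbf{1). Robust training with orthonormal weights.} A network is trained against perturbations of its inputs while its weight matrices are kept orthonormal. Then $\M$ is a product of Stiefel manifolds.

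\textbf{2). Distributionally robust learning.} An adversary reweights the samples. For principal component analysis, $\M$ is a Grassmann manifold. For dictionary learning with unit-norm atoms, it is a product of spheres.

The rates in \cite{hg} do not distinguish these manifolds from one another, or from a convex set. Two remarks in that paper invite a closer look. It motivates Riemannian methods by the nonconvexity of the constraint, and it appeals to von Neumann's theory for the existence of a local Nash equilibrium. That theory needs convex strategy sets, and such an equilibrium can fail to exist. For $f=-\frac12\|x-y\|^2$ and $\M\subset\Y$, the best response to $x$ is $y=x$, and $x$ is then the unique worst response to $y$.

Stationary points do exist. So one can ask whether they can be read off from the equilibria of some \emph{other} problem, whose strategy sets are convex. This would make \eqref{eq:1} a Euclidean problem in disguise. We allow any smooth minimization problem, minimax problem or variational inequality over a compact convex set. We require only that each of its stationary points can be converted into an $\epsilon$-stationary point of \eqref{eq:1}. Its cost is its dimension times the number of calls to $f$ per evaluation or conversion.

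The answer depends on the prime factorization of the Euler characteristic $\chi(\M)$. Let $\omega(\M)$ be the largest prime power dividing $\chi(\M)$, with $\omega=1$ if $\chi=\pm1$ and $\omega=\infty$ if $\chi=0$. We prove that
\begin{align}\label{eq:main}
\frac{\omega(\M)}{80}\ \le\ \text{least cost sufficient for all problem parameters and accuracies}\ \le\ C\,(N+d)\,\omega(\M)
\end{align}
with a universal constant $C$. Our \textbf{contributions} are the following.
\begin{itemize}
\item[1)] When $\chi(\M)\neq0$, we rewrite \eqref{eq:1} as the minimization of a smooth function over a planar disc, with no spurious stationary point. One evaluation takes $O((N+d)\omega)$ oracle calls, whatever $\epsilon$ and $\kappa$ are (Theorem~\ref{th:1}).
\item[2)] For each prime power $q$ dividing $\chi(\M)$, we construct well-conditioned problems for which every reformulation costs at least $q/80$ (Theorem~\ref{th:2}).
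\item[3)] On each fixed manifold with a computable projection, we show that finding an $\epsilon$-stationary point is CLS-complete if $\chi(\M)\ne0$ and PLS-complete if $\chi(\M)=0$ (Theorem~\ref{th:3}).
\item[4)] We show that the manifolds in the two applications realize unbounded, exponential and polynomial cost (Section~\ref{sec:ex}).
\end{itemize}

\section{Related Works}
We recall what is known for convex domains and then for manifolds.

\subsection{Minimax Optimization}
Gradient descent ascent for nonconvex-strongly-concave problems was analyzed in \cite{ljj}. Later, \cite{sapd} improved the stochastic rates, and \cite{zwy} proved stochastic lower bounds. A second line of work studies accuracies written in binary. The relevant classes are PLS (local search), PPAD (Brouwer fixed points) and CLS. Fearnley, Goldberg, Hollender and Savani \cite{fghs} proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ and that finding a stationary point over a square is complete for this class. Nonconvex-nonconcave minimax problems over convex sets are PPAD-complete \cite{dsz,bc}.

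Hollender and Zampetakis \cite{hz} proved that unconstrained stationarity is PLS-complete. They deduced that it has no efficient black-box reduction to the box-constrained problem. Their hard functions are periodic, so their construction already treats the flat two-torus.

\subsection{Riemannian Manifold Optimization}
Algorithms for \eqref{eq:1} and its variants have been developed in \cite{hg,rada,whj}. Manifold constraints are often removed by a penalty \cite{xlt} or a parametrization, and \cite{lkb} studies when a parametrization preserves stationarity. Our lower bound covers all such schemes over compact convex domains at once.

The closest topological work is by Goldberg and Hollender \cite{gh}. They proved that finding a zero of a tangent vector field is PPAD-complete on even-dimensional spheres and on orientable surfaces of genus at least two. They also observed that the number of known sources in their reductions is $|\chi|$. Their fields are not gradients. To our knowledge, neither a classification of optimization over general manifolds nor a bound of the form \eqref{eq:main} has appeared before.

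\noindent\textbf{Notations:} We write $[H]=\{1,\dots,H\}$. The Euclidean and operator norms are $\|\cdot\|$, and $\PP_\K$ is the projection onto a convex set $\K$. The letters $C,c$ and the symbol $O(\cdot)$ denote universal constants, and $C_\M,c_\M$ may depend on $\M$. We identify $\R^2$ with $\mathbb C$. The ramp $\psi$ equals $0$ on $(-\infty,0]$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ on $[1,\infty)$. It is $C^2$, satisfies $0\le\psi'\le2$, and has $\psi'\ge1$ on $[1/4,3/4]$.

\section{Preliminaries}
\begin{assumption}\label{as:1}
$\M\subset\R^N$ is a compact connected smooth submanifold without boundary, of dimension $n\ge2$, with the induced metric.
\end{assumption}
Let $P_x$ be the orthogonal projector onto $T_x\M$, so that $\grad F(x)=P_x\nabla F(x)$. Fix a rational $\rho\in(0,1]$ with two properties: the nearest-point map $\Pi$ onto $\M$ is smooth on the closed $\rho$-neighborhood $U$ of $\M$, and $\|P_x-P_{x'}\|\le\|x-x'\|/\rho$.

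\begin{assumption}\label{as:2}
$\Y$ is nonempty, compact and convex. The function $f:\R^N\times\R^d\to\R$ has an $L$-Lipschitz gradient. On $\M\times\Y$ it is $\mu$-strongly concave in $y$, and $|f|,\|\nabla f\|\le B$.
\end{assumption}
A point $x\in\M$ is \emph{$\epsilon$-stationary} if $\|\grad\Phi(x)\|\le\epsilon$. By Danskin's theorem, $\grad\Phi(x)=\grad_xf(x,y^*(x))$, where $y^*(x)$ is the maximizer. A standard error bound, recalled in the appendix, gives
\begin{align}\label{eq:res}
\|\grad\Phi(x)\|\le\Big(1+\frac{L(1+L)}{\mu}\Big)\Res(x,y),\qquad
\Res(x,y):=\|\grad_xf(x,y)\|+\|y-\PP_\Y(y+\nabla_yf(x,y))\|
\end{align}
on $\M\times\Y$. An \emph{oracle call} returns $f$ and $\nabla f$ at one point.

\begin{definition}\label{def:ref}
A \emph{Euclidean reformulation} of a family of objectives at accuracy $\epsilon$ consists of a nonempty compact convex set $\K\subset\R^m$ and two deterministic procedures. Each procedure receives $u\in\K$ and makes at most $\tau$ adaptive oracle calls, where $m,\tau\ge1$. The first returns a vector $G_f(u)\in\R^m$ that is continuous in $u$. The second, the decoder, returns a point of $\M$, which must be $\epsilon$-stationary whenever
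\begin{align}\label{eq:vi}
\langle G_f(u),u'-u\rangle\ge0\qquad\text{for all }u'\in\K.
\end{align}
The \emph{cost} of the reformulation is $m\tau$.
\end{definition}
Condition \eqref{eq:vi} is first-order stationarity when $G_f$ is the gradient of a minimization problem or the descent-ascent field of a minimax problem. The definition places no limit on running time or on the modulus of continuity of $G_f$.

The next assumption is used only for statements about running time.
\begin{assumption}\label{as:3}
For rational $z\in U$, the point $\Pi(z)$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the length of $z$.
\end{assumption}
Then $P_x=D\Pi(x)$ can be approximated by finite differences. The assumption holds whenever $\M$ is defined by polynomial equations over $\mathbb Q$, because $\Pi$ is then a fixed semialgebraic map.

Finally, an instance of the local search problem \textsc{Iter} is a map $J:[H]\to[H]$ with $J(1)>1$. A node $v$ is \emph{active} if $J(v)>v$. A \emph{solution} is an active node $v$ such that $J(v)$ is not active.

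\section{Topological Reduction Methods}
This section describes three constructions. Each is used in both directions of \eqref{eq:main}.

\subsection{A Switch Driven by Local Search}
Suppose that $W(t,s)$ is periodic in $s$ and satisfies $W_t\le\delta|W_s|$ everywhere. Then $\max_sW(t,s)$ cannot increase. We build a function that rises from $0$ to $1$ and violates this inequality only at times that name a solution of a given \textsc{Iter} instance $J$.

For real $1\le u\le v\le H$ and for $A\subseteq[H]$, define the profiles
\[
b_{[u,v]}(s)=\psi(s-u+1)-\psi(s-v),\qquad b_A=\sum_{u\in A}b_{[u,u]}.
\]
The two notations agree on integer intervals. The profiles take values in $[0,1]$ and are supported in $[0,H+1]$. We extend them with period $2H$. Let $A_v$ be the set of active nodes that are at least $v$.

We define a path of profiles $E(t,\cdot)$ in stages $v=0,\dots,H$. Stage $v$ occupies the times $[3v,3v+3]$. It has at most three moves of unit duration, and the profile is frozen for any remaining time. A \emph{blend} interpolates linearly between two profiles. A \emph{slide} interpolates one endpoint of an interval linearly. In both, the interpolation parameter is $\psi$ of the elapsed time.
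\begin{itemize}
\item Stage $0$ slides $b_{[1,H]}$ to $b_{[1,1]}$ and blends it to $b_{A_1}$.
\item Stage $v\ge1$ goes from $b_{A_v}$ to $b_{A_{v+1}}$. If $v$ is inactive, nothing moves. If $v$ is a solution, we blend directly. Otherwise $w=J(v)$ is active. We blend to $b_{[v,w]}+b_{A_{w+1}}$, slide the left endpoint from $v$ to $w$ to reach $b_{A_w}$, and blend to $b_{A_{v+1}}$.
\end{itemize}
Put $T=3(H+1)$ and $E=0$ for $t\ge T$. Given $\delta\in(0,1]$, set $\lambda=2HT/\delta$. The \emph{switch} is
\begin{align}\label{eq:W}
W(t,s)=1-E(Tt,\lambda s)\quad(t\ge0),\qquad W(t,s)=E(-Tt,\lambda s+H)\quad(t\le0).
\end{align}

\subsection{From Vector Fields to Objectives}
Let $X$ be a tangent vector field. If $X$ has a closed orbit, no function decreases strictly along it. Algorithm~\ref{alg:1} builds a function that decreases along $X$ outside a family of thin slabs. Inside each slab, a switch restores the lost height.

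\begin{algorithm}[h]
\caption{Objective built from a vector field}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a $\Lambda$-Lipschitz tangent field $X$ with $\Lambda\ge1$, an \textsc{Iter} instance $J$, and a radius $r\in(0,1]$.
\STATE Set $Q=(8N+1)^N$, $\theta=1/(16Q)$, $\alpha=c/Q$ and $h=\alpha\rho r/\Lambda$, with $c$ a small rational constant. Let $W$ be the switch with $\delta=\alpha\theta$.
\STATE Color the lattice $(h/N)\mathbb Z^N$ with $Q$ ordered colors, by the residues of the integer coordinates modulo $8N+1$.
\STATE Declare a lattice point $a$ \emph{live} by a fixed rule. The rule accepts if $\dist(a,\M)\le h/2$ and $\|X(\Pi a)\|\ge3/4$. It rejects if $\dist(a,\M)>h$ or $\|X(\Pi a)\|<1/2$.
\STATE For live $a$, choose orthonormal vectors $u_a,v_a$ with $u_a$ within $\alpha$ of $X(\Pi a)/\|X(\Pi a)\|$ and $v_a$ within $\alpha$ of $T_{\Pi a}\M$. Lines 4 and 5 use only $a$ and $X(\Pi a)$. Put
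\[
t_a(z)=\langle u_a,z-a\rangle/h,\qquad s_a(z)=\langle v_a,z-a\rangle/h,\qquad p_a(z)=(z-a)/h-t_a(z)u_a.
\]
\STATE In order of color, let $c_a$ be the least number in $\{j/(2Q):0\le j\le Q\}$ such that $|c_a+t_{a'}(a)-c_{a'}|>3\theta$ for all live $a'$ of smaller color with $\|a-a'\|\le4h$.
\STATE \textbf{Output:} $F=\sum_{a\text{ live}}V_a$, where
\[
V_a=h\,\psi(2-\|p_a\|^2)\Big[W\Big(\frac{t_a-c_a}{\theta},s_a\Big)-\psi\Big(\frac{t_a+1}{2}\Big)\Big].
\]
\end{algorithmic}
\end{algorithm}

Line 5 needs $n\ge2$. Line 6 keeps the slabs apart. The tolerances in lines 4 and 5 allow finite-precision computation.

\subsection{From Integer Identities to Planar Maps}
Let $\ell\ge1$. A map $Z:\mathbb C\to\mathbb C$ is \emph{$\ell$-admissible} if $Z(z)=z^\ell$ for $|z|\ge1$, and $Z$ is Lipschitz with $|Z|\le1$ on the closed unit disc.

Let $g_1,\dots,g_R$ be multilinear integer polynomials in Boolean variables with $g_1+\dots+g_R=\ell$. List the monomials that occur in them as $\mathfrak m_1,\dots,\mathfrak m_{S'}$. Fix an assignment $\xi$ of the variables. To an integer polynomial $g=\sum_ic_i\mathfrak m_i$ we attach a phase and a loop,
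\[
\Theta_g(s)=\sum_ic_i\,\mathfrak m_i(\xi)\,\psi(S's-i+1),\qquad\gamma_g(s)=\exp(2\pi\ii\,\Theta_g(s)),\qquad0\le s\le1.
\]
The loop has winding number $g(\xi)$. Put $r_j=\frac14+\frac j{2R}$, and set $Z_\xi=1$ for $|z|\le r_0$. At radius $(1-t)r_{j-1}+tr_j$ and angle $2\pi s$, where $0\le t\le1$, set
\begin{align}\label{eq:Z}
Z_\xi=\gamma_{g_1+\dots+g_{j-1}}(s)\cdot
\begin{cases}\exp(2\pi\ii\,t\,\Theta_{g_j}(s))&\text{if }g_j(\xi)=0,\\ 1-t+t\gamma_{g_j}(s)&\text{otherwise.}\end{cases}
\end{align}
At radius $(3+t)/4$ set $Z_\xi=\exp\big(2\pi\ii\,[(1-t)\Theta_\ell(s)+t\ell s]\big)$, where $\Theta_\ell$ is the phase of the constant polynomial $\ell$. For $|z|\ge1$ set $Z_\xi=z^\ell$.

\subsection{Novelties of Our Constructions}
\begin{itemize}
\item[1)] Hiding unwanted critical points in an \textsc{Iter} instance is an idea of \cite{fghs}, also used in \cite{hz}. Those papers design particular planar landscapes. Our switch is specified by one differential inequality, which lets Algorithm~\ref{alg:1} accept any field on any manifold. The placement of disjoint transverse slabs is modeled on Wilson's plugs \cite{wilson}.
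\item[2)] The link between fixed-point problems and low-degree polynomial identities comes from proof complexity \cite{bceip,goos}, as does the use of signed weights to rule out such identities \cite{buss}. The role of prime powers and binomial coefficients in counting principles goes back to Beame and Riis \cite{br}. We transfer this arithmetic to manifolds. We also give explicit weights for the full degree bound $q$ at every prime power $q$, which is what makes the two sides of \eqref{eq:main} match in $\omega$.
\end{itemize}

\section{Complexity Analysis}
We begin with the properties of the constructions. All proofs are in the appendix.

\begin{lemma}\label{le:1}
The switch $W:\R^2\to[0,1]$ is $C^2$. It equals $0$ for $t\le-1$ and $1$ for $t\ge1$, and its first two derivatives are bounded by $CH^4/\delta^2$. It satisfies $W_t\le\delta|W_s|$ unless $v=\lfloor(H+1)|t|\rfloor$ is a solution of $J$. Its value and gradient at a point are determined by four queries to $J$, which include $J(v)$ and $J(J(v))$ when $v\in[H]$.
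\end{lemma}

\begin{lemma}\label{le:2}
Let $\M$ satisfy Assumption~\ref{as:1}, or let $\M=\R^2$ with $N=2$ and $\rho=1$. The output $F:\R^N\to\R$ of Algorithm~\ref{alg:1} is $C^2$ and has the following properties.
\begin{itemize}
\item[(a)] $|F|\le r$, and $\|\nabla F\|,\|\nabla^2F\|\le\Lambda_F:=CQ^8H^4\Lambda/(\rho r)$.
\item[(b)] $F(z)$ and $\nabla F(z)$ are determined by four queries to $J$ and by values of $X$ at points within distance $r$ of $z$. The number of these points is bounded in terms of $N$ alone.
\item[(c)] Let $x\in\M$ and $\|X(x)\|\ge1$. Suppose that the four queries at $x$ do not exhibit a solution of $J$. Then some $e'\in T_x\M$ within $1/2$ of $X(x)/\|X(x)\|$ has $\langle\nabla F(x),e'\rangle\le-1/4$. In particular, $\|\grad F(x)\|\ge1/6$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{le:3}
Let $S\ge R$ bound the sum of the absolute values of all coefficients of $g_1,\dots,g_R$. Then $Z_\xi$ is $\ell$-admissible and $CS^2$-Lipschitz on the unit disc. To each subset of $\mathbb C$ of diameter at most $c/S$ one can assign at most four of the $g_j$, independently of $\xi$, whose variables determine $Z_\xi$ on that subset. If these $g_j$ all vanish at $\xi$, then $|Z_\xi|\ge1$ on the subset.
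\end{lemma}

\begin{lemma}\label{le:4}
If $\chi(\M)=0$, there is a Lipschitz tangent field $X$ with $\|X\|\ge1$ everywhere.

If $\ell=|\chi(\M)|\ge1$, there are a constant $\Gamma\ge1$ and a $\Gamma$-Lipschitz map $\zeta:\M\to\mathbb C$ with the following property. Each $\ell$-admissible $Z$ with Lipschitz constant $\Lambda\ge1$ on the unit disc yields a $\Gamma\Lambda$-Lipschitz tangent field $X_Z$. The vector $X_Z(x)$ depends on $Z$ only through $Z(\zeta(x))$, and
\[
\|X_Z(x)\|<1\quad\Longrightarrow\quad|Z(\zeta(x))|<1/2.
\]
For $\M=(\Sph^2)^k$ one can take $\Gamma=C^k$. For fixed $\M$ under Assumption~\ref{as:3}, the maps $X$, $\zeta$ and $X_Z$ are computable in polynomial time, given $Z$.
\end{lemma}

\subsection{Upper Bound on the Cost}
Fix $\Y,L,\mu,B$ and $\epsilon'>0$. We discretize the search for a pair with $\Res\le\epsilon'$ in two ways.

\begin{lemma}\label{le:5}
There is a triangulated polyhedron $\D\subset U\times\R^d$ with a block of Boolean variables at each interior vertex. Each cell $\sigma$ has an index $\ind_\sigma(\xi)\in\{-1,0,1\}$ that depends only on the blocks at its vertices, and
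\begin{align}\label{eq:ind}
\sum_\sigma\ind_\sigma(\xi)=\chi(\M)\qquad\text{for every assignment }\xi.
\end{align}
Each objective $f$ determines an assignment $\xi(f)$, with one oracle call per block. If $\ind_\sigma(\xi(f))\ne0$, then each vertex $(z,w)$ of $\sigma$ satisfies $\Res(\Pi z,\PP_\Y w)\le\epsilon'$.
\end{lemma}

\begin{lemma}\label{le:6}
Each objective $f$ determines an \textsc{Iter} instance $J_f$, of size independent of $f$, with at most two oracle calls per query. If $v$ is a solution, then $J_f(v)$ encodes a pair with $\Res\le\epsilon'$.
\end{lemma}

\begin{theorem}\label{th:1}
Let $\M$ satisfy Assumption~\ref{as:1} with $\chi(\M)\ne0$. For all $\Y,L,\mu,B$ and $\epsilon>0$, the family of objectives satisfying Assumption~\ref{as:2} has a Euclidean reformulation at accuracy $\epsilon$ with
\[
m=2,\qquad\tau\le C(N+d)\,\omega(\M).
\]
Here $\K$ is a disc and $G_f$ is the gradient of a $C^2$ function.
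\end{theorem}

\begin{remark}
On a convex set, fixed-point indices sum to $1$, whereas in \eqref{eq:ind} they sum to $\chi$. The proof converts $\chi$ into $1$ by an integer combination of $\binom\chi1,\dots,\binom\chi\omega$. Each resulting term involves at most $\omega$ cells. The theorem counts oracle calls only. The new objective has a very large smoothness constant, and we do not propose it as a numerical method.
\end{remark}

\subsection{Lower Bound on the Cost}
Let $q$ be a power of a prime $p$, with $q\mid\chi(\M)$. A hard instance has two independent parts. The first is omitted when $\chi(\M)=0$.

\emph{The routing part.} Put $\ell=|\chi(\M)|$ and $K=\ell(\ell+1)/2$. Take $q$ copies of the grid $[K]^2$, with arcs $(i,j)\to(i,j+1)$ along rows and $(i,j)\to(i+1,j)$ along columns. An exit arc leads from the end of column $j$ to the start of row $j$ in the next grid. In the last grid it leads to a terminal node $j$. Each arc carries a Boolean variable, whose \emph{level} is the number of the grid in which the arc starts.

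An instance is a list of tuples $a^1,\dots,a^q\in[K]^\ell$, each with distinct entries. Put $a^0=(1,\dots,\ell)$. In grid $t$, path $i$ follows row $a^{t-1}_i$ and then column $a^t_i$. The $\ell$ paths share no arc, and a variable equals $1$ if its arc is used.

\emph{The local search part.} The nodes are, in order, a root, $q$ layers of $q$ nodes each, and a last node. Thus $H=q^2+2$. An instance is a list of nonempty sets $A^1,\dots,A^q\subseteq[q]$. The active nodes are the root, which forms layer $0$, and the nodes $(t,i)$ with $i\in A^t$. An active node of layer $t<q$ points to $(t+1,\min A^{t+1})$. An active node of layer $q$ points to the last node. All other nodes point to themselves. The solutions are the active nodes of layer $q$. The variables are the indicators of $J(v)=w$ for $w>v$, and the level of such a variable is the layer of $v$.

A \emph{query} reads one arc variable or one value of $J$. A \emph{witness} is a variable of level $q$, in either part, that equals $1$.

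\begin{lemma}\label{le:7}
There are integer weights on the instances, with total weight $1$, that have the following property. Fix fewer than $q$ queries and their answers. If the answers exhibit a witness, then the instances that give these answers have total weight divisible by $p$.
\end{lemma}

\begin{theorem}\label{th:2}
Let $\M$ satisfy Assumption~\ref{as:1}, and let $q$ be a prime power dividing $\chi(\M)$. Let $\Y\subset\R^N$ be a box containing the unit neighborhood of $\M$. There are $\epsilon>0$ and a finite family of objectives of the form
\begin{align}\label{eq:hard}
f(x,y)=\eta F(y)-\tfrac12\|x-y\|^2,
\end{align}
with $L=3$, $\mu=1/2$ and $B$ depending only on $\Y$, for which every Euclidean reformulation at accuracy $\epsilon$ satisfies
\[
m\tau\ge q/80.
\]
If $\chi(\M)=0$, one can take $\epsilon=c_\M q^{-16}$. If $\M=(\Sph^2)^k$ and $q=2^k$, one can take $\epsilon=(2k)^{-Ck}$.
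\end{theorem}

\begin{remark}
When $\chi(\M)=0$, every $q$ is allowed, so the cost at accuracy $\epsilon$ is at least $c_\M\epsilon^{-1/16}$. On $(\Sph^2)^k$ no polynomial in $k$ and $\log(1/\epsilon)$ bounds the cost. The proof also applies to $\eta F(x)-\frac12\|y\|^2$ with any $\Y$, so Theorems~\ref{th:1} and \ref{th:2} give \eqref{eq:main} for every $d$. We use the form \eqref{eq:hard} because it is affine in $x$ whenever $\|x\|$ is constant on $\M$.
\end{remark}

\subsection{Computational Complexity on a Fixed Manifold}
The input of \textsc{Minimax}$(\M)$ is a rational polytope $\Y$, numbers $L,\mu,B,\epsilon$ in binary, and a polynomial-time program that approximates $f$ and $\nabla f$ to any requested number of bits, as in \cite{hz}. Assumption~\ref{as:2} is promised. The output is a rational $z\in U$ such that $\Pi z$ is $\epsilon$-stationary. Membership in a class means a polynomial-time reduction to a problem in that class. Our hardness reductions keep the promise.

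\begin{theorem}\label{th:3}
Fix $\M$ satisfying Assumptions~\ref{as:1} and \ref{as:3}. Then \textsc{Minimax}$(\M)$ is CLS-complete if $\chi(\M)\ne0$ and PLS-complete if $\chi(\M)=0$. Hardness holds for objectives of the form \eqref{eq:hard} with $L=3$ and $\mu=1/2$.
\end{theorem}

\begin{remark}
The upper bounds use strong concavity only through \eqref{eq:res}. Hence all three theorems remain true for nonconvex-nonconcave objectives, if the goal is a pair with $\Res(x,y)\le\epsilon$.
\end{remark}

\section{Examples}\label{sec:ex}
Table~\ref{tab:1} applies the theorems to standard manifolds of dimension at least two. Grassmann manifolds and projective spaces are embedded as sets of projection matrices.

\begin{table}[h]
\centering
\caption{Cost of reformulation, and complexity when the manifold is fixed}\label{tab:1}
\begin{tabular}{lcccc}
\toprule
Manifold&$\chi$&$\omega$&Optimal cost&Complete for\\
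\midrule
Stiefel $\mathrm{St}(r,D)$, $2\le r<D$&$0$&$\infty$&unbounded&PLS\\
Sphere $\Sph^n$, $n$ odd&$0$&$\infty$&unbounded&PLS\\
Grassmann $\mathrm{Gr}(r,D)$, $r(D-r)$ odd&$0$&$\infty$&unbounded&PLS\\
Product $(\Sph^2)^k$&$2^k$&$2^k$&from $2^k/80$ to $O((k+d)2^k)$&CLS\\
Grassmann $\mathrm{Gr}(r,D)$, $r(D-r)$ even&$\binom{\lfloor D/2\rfloor}{\lfloor r/2\rfloor}$&$\le D/2$&$O(D(D^2+d))$&CLS\\
Sphere $\Sph^n$, $n$ even&$2$&$2$&$O(n+d)$&CLS\\
Product $(\mathbb{RP}^2)^k$&$1$&$1$&$O(k+d)$&CLS\\
\bottomrule
\end{tabular}
\end{table}

The Euler characteristic is multiplicative. So one Stiefel layer with at least two columns makes the cost unbounded for the whole product of layers. For Grassmann manifolds we used the consequence of Kummer's theorem that every prime power dividing $\binom ab$ is at most $a$. Their Euler characteristic can be exponentially large, yet their cost is polynomial. The last row shows that identifying each unit vector in $(\Sph^2)^k$ with its negative lowers the cost from exponential to linear.

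\section{Conclusion}
We determined, up to a factor $O(N+d)$, the cost of rewriting a Riemannian minimax problem over a convex domain. It is the largest prime power dividing the Euler characteristic. We also classified the computational complexity on fixed manifolds. The lower bounds concern deterministic reformulations without spurious stationary points. They do not apply to a penalty method that has spurious points and avoids them through its initialization. Whether the factor $N+d$ is needed remains open.

\appendices
\section{Detailed Proofs in Complexity Analysis}
We use the following known results.

\begin{fact}[\cite{milnor}]\label{fa:1}
On a closed manifold, the indices of a tangent field with finitely many zeros sum to $\chi$ (Poincar\'e--Hopf). For $n\ge2$, two maps $\Sph^{n-1}\to\R^n\setminus\{0\}$ of equal degree are homotopic (Hopf).
\end{fact}

\begin{fact}[Oriented Sperner lemma]\label{fa:2}
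Triangulate an $m$-simplex. Label each vertex by an index $i$ for which its $i$th barycentric coordinate is positive. Then the cells carrying all $m+1$ labels, counted with their orientation signs, sum to $1$.
\end{fact}

\begin{fact}\label{fa:3}
(i) \textsc{Iter}, with $J$ given by a circuit, is PLS-complete \cite{morioka}.

(ii) Let a circuit color a square grid with three colors, so that the boundary consists of three prescribed arcs, one of each color. Finding a unit square with all three colors is PPAD-complete \cite{cd}.

(iii) Given one instance of (i) and one of (ii), solving either of them is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{dp}, which equals CLS \cite{fghs}.

(iv) Let circuits list the in- and out-neighbors of the vertices of a directed graph. Given a vertex whose in- and out-degrees differ, finding another such vertex is in PPAD \cite[Section 8.3]{gh}.
\end{fact}

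\begin{proof}[Proof of \eqref{eq:res}]
Let $g=\nabla_yf(x,y)$, $g^*=\nabla_yf(x,y^*)$, $e=y-y^*$ and $v=y-\PP_\Y(y+g)$. Adding the optimality conditions of the projection and of $y^*$ gives $\langle v+g-g^*,v-e\rangle\le0$. Hence
\[
\mu\|e\|^2\le-\langle g-g^*,e\rangle\le(1+L)\|v\|\|e\|.
\]
Now use $\|\grad\Phi(x)\|\le\|\grad_xf(x,y)\|+L\|e\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:1}]
The integer translates of $b_{[1,1]}$ on the line sum to $1$. After periodic extension this gives $b_{[1,H]}(s)+b_{[1,H]}(s+H)=1$, so the two halves of \eqref{eq:W} agree at $t=0$. Since $\psi'$ and $\psi''$ vanish at $0$ and $1$, all moves join in a $C^2$ way. An endpoint moves with speed at most $2H$ and acceleration $O(H)$. This gives the derivative bounds.

Consider a stage whose index is not a solution. Each blend enlarges the set of nodes, so $E_t\ge0$ during a blend. During a slide, $E_t$ is supported, in each period, on the open unit interval where the moving ramp varies. Every other ramp of the profile is constant there, so $|E_t|\le2H|E_s|$. In both halves of \eqref{eq:W} we obtain
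\[
W_t=-TE_t\le2HT|E_s|=\delta|W_s|.
\]
The values $J(v)$ and $J(J(v))$ determine the moves of stage $v$. At a given $s$, at most two bumps $b_{[u,u]}$ have a nonzero value or derivative. Two more queries tell whether their nodes are active.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:2}]
If $x,x'\in\M$ are within $10h$, then $\|X(x)-X(x')\|\le10\alpha$ and $\|P_x-P_{x'}\|\le10\alpha$. Hence live points $a,a'$ within $4h$ satisfy $\|u_a-u_{a'}\|=O(\alpha)$. A ball of radius $4h$ contains at most $Q$ lattice points, all of different colors.

\emph{Step 1: the slabs are disjoint.} In line 6, each $a'$ excludes an interval of length $6\theta<1/(2Q)$, so it excludes at most one of the $Q+1$ candidates. Thus $c_a$ exists. Define the slab
\[
\mathcal S_a=\{z:\|z-a\|\le2h,\ |t_a(z)-c_a|\le\theta\}.
\]
Suppose $z\in\mathcal S_a\cap\mathcal S_{a'}$, where $a'$ has the smaller color. Then $t_{a'}(z)=t_a(z)+t_{a'}(a)+O(\alpha)$. For small $c$ this gives $|c_a+t_{a'}(a)-c_{a'}|\le2\theta+O(\alpha)\le3\theta$, contrary to line 6.

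\emph{Step 2: parts (a) and (b).} The bracket in $V_a$ vanishes for $|t_a|\ge1$, and the prefactor vanishes for $\|p_a\|^2\ge2$. So $V_a$ is supported within distance $\sqrt3h$ of $a$, and $|F|\le Qh\le r$. By Lemma~\ref{le:1}, the first two derivatives of $F$ are $O(Qh^{-1}\theta^{-2}H^4\delta^{-2})$. This proves (a).

The recursion in line 6 has depth and branching at most $Q$. So evaluating $F$ at $z$ uses a number of values of $X$ bounded in terms of $N$, all within distance $(4Q+3)h\le r$ of $z$. Among the terms with $\|z-a\|\le2h$, the switch is locally $0$ or $1$ unless $z\in\mathcal S_a$. By Step 1, at most one term needs queries to $J$. This proves (b).

\emph{Step 3: part (c).} Put $e=X(x)/\|X(x)\|$. Each live $a$ within $2h$ of $x$ has $\|u_a-e\|=O(\alpha)$ and $\|v_a-P_xv_a\|=O(\alpha)$. Write $\beta_a=\psi(2-\|p_a\|^2)$, and let $\Delta_a\in[-1,1]$ be the bracket in $V_a$. Then
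\[
\nabla V_a=-2\psi'(2-\|p_a\|^2)\Delta_a\,p_a-\tfrac12\beta_a\psi'\big(\tfrac{t_a+1}2\big)u_a+\beta_a\big(\theta^{-1}W_tu_a+W_sv_a\big).
\]
Let $G$ be the sum over $a$ of the first two terms at $x$, so that $\|G\|=O(Q)$. Since $p_a\perp u_a$, each first term has inner product $O(\alpha)$ with $e$. Each second term has a nonpositive inner product with $e$. The lattice point nearest to $x$ is within $h/2$ of $x$ and is live. For that point $\beta_a=1$ and $\psi'((t_a+1)/2)\ge1$. Therefore
\[
\langle G,e\rangle\le-\tfrac12+O(Q\alpha).
\]
If $x$ lies in no slab, then $\nabla F(x)=G$ and we take $e'=e$.

Otherwise $x$ lies in exactly one slab $\mathcal S_a$, and $\nabla F(x)=G+\lambda_1u_a+\lambda_2v_a$. No solution is exhibited, so Lemma~\ref{le:1} gives $\lambda_1\le\alpha|\lambda_2|$. The vectors $P_xu_a,P_xv_a$ have Gram matrix $I+O(\alpha)$. Their inner products with $e$ are $1+O(\alpha)$ and $O(\alpha)$. So there is $e'\in T_x\M$ with
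\[
\|e'-e\|=O(\alpha),\qquad\langle e',u_a\rangle=1,\qquad\langle e',v_a\rangle=-\alpha\operatorname{sign}\lambda_2.
\]
Then $\langle\nabla F(x),e'\rangle\le\langle G,e'\rangle\le-\frac12+O(Q\alpha)$. Since $Q\alpha=c$, a small universal $c$ proves (c) in both cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:3}]
The phase $\Theta_g$ is linear in $g$, with $\Theta_g(0)=0$ and $\Theta_g(1)=g(\xi)\in\mathbb Z$. Hence each formula for $Z_\xi$ takes the same value at $s=0$ and $s=1$. The formulas also agree on the circles $|z|=r_j$, where they equal $\gamma_{g_1+\dots+g_j}$, and on the unit circle. All phases used are bounded by $S$ and have derivatives bounded by $2S^2$. Each annulus has width at least $1/(4S)$. So $Z_\xi$ is $\ell$-admissible and $CS^2$-Lipschitz on the disc.

On the sector $(i-1)/S'\le s\le i/S'$, every term of $\Theta_g$ except the $i$th is an integer. So there $\gamma_g$ depends on $\xi$ only through $\mathfrak m_i(\xi)$. A set of diameter $c/S$ meets at most two of the annuli in \eqref{eq:Z}, and within them at most two sectors. Assign to the set the polynomials of these annuli and, for each of the sectors, one $g_j$ that contains its monomial. Finally, $|Z_\xi|<1$ occurs only in an annulus with $g_j(\xi)\ne0$.
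\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:4}]
\emph{General manifolds.} Choose a rational affine map $(\zeta,w):\R^N\to\mathbb C\times\R^{n-2}$ that is a chart on the intersection of $\M$ with a small ball. Scale it so that the image of the chart contains the closed ball of radius $4$. Radii below refer to this chart.

Take a smooth tangent field with finitely many zeros. Since $\M$ is connected and $n\ge2$, a diffeomorphism moves all its zeros into the ball of radius $1$. By Fact~\ref{fa:1}, the field then has degree $\chi$ on the sphere of radius $4$. The model field $(\zeta^\ell,w)$ has the same degree, if we conjugate its first component when $\chi<0$ and read $\zeta^0=1$. Insert a homotopy between the two fields in the shell from radius $3$ to radius $4$. We obtain a continuous field $X_0$ that equals the model up to radius $3$ and has no zero elsewhere.

Beyond radius $2$, approximate $X_0$ uniformly by $P_x$ applied to a polynomial map with rational coefficients. Join the approximation to the model by a cutoff between radii $2$ and $3$. A close approximation creates no zero. The new $X_0$ is Lipschitz, and it is computable under Assumption~\ref{as:3}. If $\chi=0$, a multiple of $X_0$ is the required field.

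Otherwise put $g(z)=z^\ell-Z(z)$. This function vanishes for $|z|\ge1$ and satisfies $|g|\le2$. In the chart, subtract $\big(\psi(2-2\|w\|^2)g(\zeta),0\big)$ from $X_0$, again conjugated when $\chi<0$. The change is supported inside radius $2$. On the part of that ball where $\|w\|^2\le1/2$, the first component of the new field has modulus $|Z(\zeta)|$. Everywhere else the norm of the field is bounded below independently of $Z$. A fixed multiple of this field is $X_Z$.

\emph{The manifold $(\Sph^2)^k$.} Here $\ell=2^k$. Use stereographic coordinates $z_i\in\mathbb C\cup\{\infty\}$, in which a vector $\dot z_i$ has length $2|\dot z_i|/(1+|z_i|^2)$. The field $\dot z_i=z_i^2$ extends smoothly to $\infty$, where it has length $2$. Put $\varrho=\max_i|z_i|$ and define
\[
\dot z_i=z_i^2-\psi(5-\varrho)z_{i+1}\quad(1\le i\le k),\qquad z_{k+1}:=g(z_1),\qquad\zeta=\psi(6-|z_1|)z_1.
\]
A product with a vanishing cutoff is read as $0$. If $\varrho\ge4$, the largest coordinate has $|\dot z_i|\ge\frac34|z_i|^2$, so the field has length at least $1$.

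Suppose that the length is less than $9^{-k}/10$. Then $\varrho<4$, $\zeta=z_1$, and $|z_i^2-z_{i+1}|\le9^{-k}$ for all $i$. The errors $e_i=|z_i-z_1^{2^{i-1}}|$ satisfy $e_1=0$ and $e_{i+1}\le9^{-k}+e_i(8+e_i)$. By induction, $e_{i+1}\le9^{-k}(9^i-1)/8$. Hence $|Z(z_1)|=e_{k+1}<1/8$. Multiply the field by $10\cdot9^k$. Since $g$ is $(\Lambda+2^k)$-Lipschitz, we can take $\Gamma=C^k$.
\end{proof}

\subsection{Analysis of the Upper Bound}
The Kuhn triangulation of mesh $h$ is cut out by the hyperplanes $z_i\in h\mathbb Z$ and $z_i-z_j\in h\mathbb Z$. Dividing $h$ by an integer refines it.

\begin{proof}[Proof of Lemma~\ref{le:5}]
Let $\Omega\subset U$ be the union of the closed cubes of a fixed fine grid that meet $\M$. Then $\M$ lies in the interior of $\Omega$. Put $\nu(z)=z-\Pi z$, and fix a rational $c_0\in(0,1]$ with $\|\nu\|\ge c_0$ on $\partial\Omega$.

The degree of $\nu$ on $\Omega$ about $0$ is $\chi$. To see this, let $X$ be a small tangent field with nondegenerate zeros. Then $\nu+X\circ\Pi$ has the same zeros as $X$. At each zero its derivative is the direct sum of the derivative of $X$ and the identity on the normal space. So Fact~\ref{fa:1} applies.

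Fix a map $\nu_0$ within $c_0/4$ of $\nu$ that is piecewise linear on a Kuhn triangulation of $\Omega$ and has rational vertex values. Let $R_0$ be a multiple of the grid size with $\Y\subset[-R_0+1,R_0-1]^d$. On $\D=\Omega\times[-R_0,R_0]^d$ define
\[
\Psi_0(z,w)=(\nu_0(z),w),\qquad
\Psi_f(z,w)=\Big(\nu(z)+\frac{c_0}{4B}\grad_xf(x,y),\ w-\PP_\Y(y+\nabla_yf(x,y))\Big),
\]
where $x=\Pi z$ and $y=\PP_\Y w$. The map $\Psi_0$ has degree $\chi$. The vector $\nu(z)$ is normal to $\M$ at $x$, and $\PP_\Y$ is nonexpansive. Hence
\begin{align}\label{eq:psi}
\Res(x,y)\le(1+4B/c_0)\|\Psi_f(z,w)\|.
\end{align}
At a point of $\partial\D$, the segment from $\Psi_0$ to $\Psi_f$ stays at distance at least $3c_0/4$ from $0$. Indeed, if $z\in\partial\Omega$, both first blocks are within $c_0/4$ of $\nu(z)$. If $|w_i|=R_0$, the corresponding coordinates of both maps have the sign of $w_i$ and modulus at least $1$.

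Choose $0<\delta<c_0/4$ with $3\delta(1+4B/c_0)\le\epsilon'$. The maps $\Psi_f$ are uniformly bounded and uniformly Lipschitz. Take a Kuhn triangulation of $\D$ on whose cells $\Psi_0$ is affine, and on whose cells $\Psi_0$ and all $\Psi_f$ vary by at most $\delta$. Label each boundary vertex by its value of $\Psi_0$. At an interior vertex, let the block of bits encode a label in $\R^{N+d}$ in fixed-point notation. The assignment $\xi(f)$ stores $\Psi_f$ rounded within $\delta$.

There are finitely many possible labels, among which we include the values of $\Psi_0$ at all vertices. For small $t>0$, the point $o=(t,t^2,\dots,t^{N+d})$ has norm at most $\delta$ and lies in the affine hull of no $N+d$ labels. Let $\Psi_\xi$ be the piecewise linear interpolant of the labels. Define $\ind_\sigma(\xi)$ as the sign of its Jacobian determinant on $\sigma$ if $o\in\Psi_\xi(\sigma)$, and as $0$ otherwise. The indices sum to the degree of $\Psi_\xi$ about $o$. This degree is $\chi$, because $\Psi_\xi=\Psi_0$ on $\partial\D$.

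Now take $\xi=\xi(f)$. If $\sigma$ has a boundary vertex, all its labels are within $2\delta$ of the segment at that vertex, so its index is $0$. If any other cell has a nonzero index, then $\|\Psi_f\|\le3\delta$ at each of its vertices. Inequality \eqref{eq:psi} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:6}]
Since $\M$ has no boundary, we may ascend in both variables. Put $g=\grad_xf(x,y)$ and $v=\PP_\Y(y+\nabla_yf(x,y))-y$, and let
\[
x^+=\Pi(x+\gamma g),\qquad y^+=y+\gamma v,\qquad\gamma=c_\M/(1+L+B).
\]
We have $x^+=x+\gamma g$ up to an error $C_\M\gamma^2\|g\|^2$, and $\langle\nabla_yf,v\rangle\ge\|v\|^2$. For small $c_\M$, smoothness gives
\[
f(x^+,y^+)-f(x,y)\ge\big(\gamma-C_\M(L+B)\gamma^2\big)(\|g\|^2+\|v\|^2)\ge\tfrac\gamma4\Res(x,y)^2.
\]
Represent pairs as $(\Pi z,\PP_\Y w)$, with $(z,w)$ in a fine grid in $\D$. The \emph{successor} of a grid point is $(x^+,y^+)$ rounded to the grid. Its \emph{potential} is $f$ rounded to a multiple of a small unit. For fine enough rounding, the successor has a larger potential whenever $\Res>\epsilon'$.

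The nodes of $J_f$ are node $1$, followed by all pairs (potential value, grid point) in lexicographic order. Call such a pair correct if its first entry is the potential of its second. Node $1$ points to the correct pair of a fixed grid point. A correct pair points to the correct pair of its successor if that has a larger potential. All other nodes point to themselves. A solution therefore points to a correct inactive pair, and that pair has $\Res\le\epsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
By \eqref{eq:res}, we can choose $\epsilon'$ so that $\Res\le\epsilon'$ implies $\epsilon$-stationarity.

\emph{Step 1: an identity with sum one.} The integers $\binom\chi1,\dots,\binom\chi\omega$ have no common prime factor. A prime $p\nmid\chi$ does not divide the first. If $p\mid\chi$, let $q\le\omega$ be the largest power of $p$ dividing $\chi$. In the product
\[
\binom\chi q=\prod_{i=0}^{q-1}\frac{\chi-i}{q-i},
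\]
each numerator has the same $p$-adic valuation as its denominator. So $p\nmid\binom\chi q$.

Choose integers $b_j$ with $\sum_{j=1}^\omega b_j\binom\chi j=1$. By \eqref{eq:ind} and Vandermonde's identity,
\begin{align}\label{eq:one}
1=\sum_{j=1}^\omega\ \sum_{k_\sigma\ge0,\ \sum_\sigma k_\sigma=j}b_j\prod_\sigma\binom{\ind_\sigma(\xi)}{k_\sigma}\qquad\text{for every }\xi.
\end{align}
Each term involves at most $\omega$ cells, hence at most $\omega(N+d+1)$ blocks. It vanishes unless one of these cells has a nonzero index. An integer-valued function of Boolean variables is a unique multilinear integer polynomial. So \eqref{eq:one} is a polynomial identity, and Lemma~\ref{le:3} applies to its terms with $\ell=1$.

Put $Z_f=Z_{\xi(f)}$. Its Lipschitz constant is bounded independently of $f$, and one evaluation takes at most $4\omega(N+d+1)$ oracle calls. If $|Z_f(u)|<1$, the same calls reveal a nonzero term. By Lemma~\ref{le:5} they reveal an $\epsilon$-stationary point.

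\emph{Step 2: an objective on a disc.} Apply Lemma~\ref{le:2} on $\R^2$ to $X=-Z_f$, $J=J_f$ and $r=1/4$. On $\K=\{|u|\le4\}$ define
\[
\widehat F(u)=\psi(3-|u|)F(u)+\max(|u|-1,0)^3,\qquad G_f=\nabla\widehat F.
\]
One evaluation uses a universally bounded number of values of $Z_f$ and four queries to $J_f$. This is $O((N+d)\omega)$ oracle calls.

Let $u$ satisfy \eqref{eq:vi}. For $|u|\ge3$ the vector $G_f(u)$ is a positive multiple of $u$, and \eqref{eq:vi} fails at $u'=0$. So $|u|<3$ and $G_f(u)=0$.

Suppose that $|Z_f(u)|\ge1$ and that no solution of $J_f$ is exhibited at $u$. Take $e'$ from Lemma~\ref{le:2}(c). If $|u|\ge1$, then $X(u)=-u$ and $\langle e',u/|u|\rangle\le-1/2$. For $|u|\le2$ we get $\langle G_f(u),e'\rangle\le-1/4$. For $2\le|u|<3$ we get
\[
\langle G_f(u),e'\rangle\le2\cdot\tfrac14\cdot\tfrac32-3\cdot\tfrac12<0.
\]
Both contradict $G_f(u)=0$. Hence the decoder obtains an $\epsilon$-stationary point, either from Step 1 or from Lemma~\ref{le:6}.
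\end{proof}

\subsection{Analysis of the Lower Bound}
\begin{proof}[Proof of Lemma~\ref{le:7}]
We use product weights, and we call a weighted sum a mean. The indicator of an answer to a query is an integer affine function of the variables. The indicator of an answer that exhibits a witness is that variable itself. So it suffices to prove the following for each part separately: a monomial with fewer than $q$ variables, one of which has level $q$, has mean divisible by $p$.

\emph{The local search part.} Give each nonempty set $A^t$ the weight $(-1)^{|A^t|+1}$. These weights sum to $1$. Let $t$ be least such that all the levels $t,\dots,q$ occur in the monomial. Then $t\ge2$, and level $t-1$ does not occur. So the monomial depends on $A^t$ only through a condition $I\subseteq A^t$, with $0<|I|<q$. Its mean is $0$, because $\sum_{I\subseteq A\subseteq[q]}(-1)^{|A|+1}=0$.

\emph{Weights for the routing part.} We construct integer weights $\mathsf w_j$ on $j$-tuples with distinct entries, over an alphabet of $j(j+1)/2$ symbols. They will have the property that summing out any one coordinate of $\mathsf w_j$ gives $\mathsf w_{j-1}$.

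Let $\mathsf w_0$ give weight $1$ to the empty tuple. For $j\ge1$, introduce new symbols $s_1,\dots,s_j$. For a proper subset $I\subset[j]$, let $\mathsf w_{j,I}$ fill the coordinates in $I$, in order, according to $\mathsf w_{|I|}$, and put $s_i$ in each coordinate $i\notin I$. All entries are distinct. Set
\[
\mathsf w_j=\sum_{I\subsetneq[j]}(-1)^{j-1-|I|}\,\mathsf w_{j,I}.
\]
Sum out coordinate $i$. By induction, the terms $I\not\ni i$ and $I\cup\{i\}$ cancel. The only unpaired term is $I=[j]\setminus\{i\}$, which gives $\mathsf w_{j-1}$.

Thus $\mathsf w_\ell$ has total weight $1$, and its marginal on any $j$ coordinates, taken in increasing order, is $\mathsf w_j$. Give $a^1,\dots,a^q$ the product of $q$ copies of $\mathsf w_\ell$.

\emph{Means in the routing part.} Since the paths share no arc, a variable of level $t$ has the form $\sum_{i=1}^\ell\phi(a_i^{t-1},a_i^t)$. Here $\phi$ is a $\{0,1\}$-valued function that depends only on the arc. Some level $t$ with $1\le t<q$ is absent from the monomial. The variables of lower level depend on $a^0,\dots,a^{t-1}$, and those of higher level depend on $a^t,\dots,a^q$. So the mean is the product of two integer means.

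Let the higher factor contain $k$ variables, where $1\le k<q$. Expand it as a sum over maps $[k]\to[\ell]$ that choose a path for each variable, and group the maps by their image. By the marginal property, the total mean of a group is an integer $c_j$ that depends only on the size $j$ of the image. The higher factor therefore has mean
\[
\sum_{j=1}^kc_j\binom\ell j.
\]
Finally, $j\binom\ell j=\ell\binom{\ell-1}{j-1}$ is divisible by $q$, while $j$ is not. So $p$ divides $\binom\ell j$ for $1\le j<q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
\emph{Step 1: the functions $F$.} Suppose first that $\chi\ne0$. For each node $v$ of the routing network, let $g_v$ be the sum of its incoming variables minus the sum of its outgoing variables. Add $1$ if $v$ starts one of the first $\ell$ rows of the first grid. Then $\sum_vg_v=\ell$ identically, and each $g_v$ has at most four variables. Since $q\le\ell$, we can take $S\le C\ell^5$. On our instances, $g_v\ne0$ only if $v$ is a terminal whose incoming variable is a witness.

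Let $X=X_{Z_\xi}$ be the field from Lemmas~\ref{le:3} and \ref{le:4}. Apply Algorithm~\ref{alg:1} to $X$ and the local search part, with $\Lambda=C\Gamma S^2$ and $r=c/(2\Gamma S)$. The map $\zeta$ sends the part of $\M$ in any ball of radius $r$ to a set of diameter at most $c/S$. So $X$ is determined on that ball by $16$ arc variables. If $\chi=0$, use instead the fixed field of Lemma~\ref{le:4} and $r=1$.

In both cases, Lemma~\ref{le:2} shows that $20$ queries determine $F$ and $\nabla F$ at any point. If $x\in\M$ and $\|\grad F(x)\|<1/6$, the $20$ queries at $x$ exhibit a witness. Indeed, either they exhibit a solution of $J$, or $\|X(x)\|<1$. In the second case $|Z_\xi(\zeta(x))|<1/2$, so one of the four polynomials that were read is nonzero.

\emph{Step 2: the objectives.} Define $f$ by \eqref{eq:hard} with $\eta=1/(12\Lambda_F^2)$, and put $\epsilon=\eta/13$. Then $\nabla f$ is $3$-Lipschitz and $f(x,\cdot)$ is $\frac12$-strongly concave on $\R^N$. The unconstrained maximizer satisfies $y^*-x=\eta\nabla F(y^*)$. Thus $\|y^*-x\|\le\eta\Lambda_F\le1$, and $y^*\in\Y$. It follows that
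\begin{align}\label{eq:close}
\grad\Phi(x)=\eta P_x\nabla F(y^*),\qquad\|\eta^{-1}\grad\Phi(x)-\grad F(x)\|\le\eta\Lambda_F^2=\tfrac1{12}.
\end{align}
So every $\epsilon$-stationary point has $\|\grad F(x)\|<1/6$.

If $\chi=0$, then $\Lambda_F\le C_\M q^8$. For $(\Sph^2)^k$ we have $N=3k$, $\rho=1/2$, and $H,S,\Gamma\le C^k$, so $\Lambda_F\le(2k)^{Ck}$. A reformulation at a smaller accuracy parameter is also one at a larger parameter. This gives the stated values of $\epsilon$.

\emph{Step 3: discretizing a reformulation.} Take a reformulation of this finite family. Place $\K$ in an $m$-simplex $\Delta$ with barycentric coordinates $\lambda_0,\dots,\lambda_m$, and define
\[
T_f(u)=\PP_\K\big(\PP_\K u-G_f(\PP_\K u)\big).
\]
The fixed points of this continuous map form the closed set $\Sigma_f$ of solutions of \eqref{eq:vi}. Label $u\in\Delta$ by the least $i$ with $\lambda_i(u)>0$ and $\lambda_i(T_fu)\le\lambda_i(u)$. One label takes at most $\tau$ oracle calls.

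Since the family is finite, each $u\in\Delta$ has an open neighborhood $O_u$ that misses every $\Sigma_f$ not containing $u$. Let $3\varrho$ be a Lebesgue number of this cover. A limit of shrinking fully labeled cells is a fixed point. Hence there is one triangulation, with cells of diameter less than $\varrho$, in which every cell that is fully labeled for some $f$ is within $\varrho$ of that $\Sigma_f$.

For each cell $\sigma$, choose $u_\sigma$ so that $O_{u_\sigma}$ contains the $\varrho$-neighborhood of $\sigma$ in $\Delta$. This choice does not depend on $f$. If $\sigma$ is fully labeled for $f$, then $O_{u_\sigma}$ meets $\Sigma_f$, and so $u_\sigma\in\Sigma_f$.

\emph{Step 4: counting modulo $p$.} For each cell $\sigma$, consider the following decision tree on instances. It computes the $m+1$ labels of $\sigma$ and outputs $0$ if they are not distinct. Otherwise it runs the decoder at $u_\sigma$, makes the $20$ queries at the returned point, and outputs the orientation sign of $\sigma$. Its depth is at most
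\[
20\big((m+2)\tau+1\big)\le80m\tau.
\]
By Steps 1--3, it has seen a witness whenever its output is nonzero.

Suppose that $80m\tau<q$. Applying Lemma~\ref{le:7} to each leaf shows that the output of each tree has mean divisible by $p$. By Fact~\ref{fa:2}, the outputs of all the trees sum to $1$ on every instance. Their means therefore sum to the total weight, which is $1$. This is a contradiction.
\end{proof}

\subsection{Analysis of the Computational Complexity}
\begin{proof}[Proof of Theorem~\ref{th:3}]
For fixed $\M$, all meshes and precisions in Lemmas~\ref{le:5} and \ref{le:6} have polynomial bit length. Projection onto a rational polytope takes polynomial time.

\emph{Membership in PLS.} Lemma~\ref{le:6} and \eqref{eq:res} give a polynomial-time reduction to \textsc{Iter}.

\emph{Membership in PPAD when $\chi\ne0$.} We keep the notation from the proof of Lemma~\ref{le:5}. Any $N+d$ labels lie in a hyperplane with integer coefficients of polynomial bit length. A nonzero integer polynomial with coefficients bounded by $2^b$ has no root in $(0,2^{-b-1}]$. So the point $o$ can be chosen with polynomial bit length.

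Let $h_1$ be the mesh, and give $\D\times[0,h_1]$ its Kuhn triangulation. Label the bottom vertices by $\Psi_0$ and the top vertices according to $\xi(f)$, and interpolate linearly. By the choice of $o$, its preimage meets each cell either not at all or in a segment joining the relative interiors of two facets. It misses the sides, where all values lie in $\Psi_0(\partial\D)$.

Direct each segment so that the Jacobian, with the direction appended as a last row, has positive determinant. This is the standard orientation for piecewise linear path following, and it is consistent across facets \cite{es}. At the bottom, a path enters or leaves according to the sign of $\det D\Psi_0$.

Form a directed graph whose vertices are the cells and one extra vertex $*$. Each crossed interior facet gives an arc between two cells. Each crossed bottom facet gives an arc between its cell and $*$. The equation $\Psi_0=o$ has at most one solution over each simplex of the fixed map $\nu_0$. So $*$ has boundedly many neighbors, and the neighbors of every vertex can be found by linear algebra in polynomial time.

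The imbalance at $*$ is the degree of $\Psi_0$, which is $\chi\ne0$. Every other unbalanced vertex is a cell with a crossed top facet. That facet has a nonzero index, so it gives an $\epsilon$-stationary point. Fact~\ref{fa:3}(iv) now gives membership in PPAD.

\emph{Hardness.} For fixed $\M$, the function produced by Algorithm~\ref{alg:1} can be evaluated in polynomial time whenever $X$ and $J$ can. A fixed finite net of $\M$ certifies either that $a\in U$ or that $\dist(a,\M)>h$. Rational orthonormal pairs are dense among orthonormal pairs, so line 5 can choose from a fixed finite list. The recursion in line 6 has constant size.

Define $f$ and $\epsilon$ as in Step 2 of the previous proof. By \eqref{eq:close} and Lemma~\ref{le:2}(c), an $\epsilon$-stationary point $x$ satisfies one of two conditions. Either $\|X(x)\|<1$, or $\lfloor(H+1)|t_a(x)-c_a|/\theta\rfloor$ solves $J$ for some live $a$ within $2h$ of $x$. An approximation of $x$ leaves a bounded number of candidate nodes, which we test.

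If $\chi=0$, take the field of Lemma~\ref{le:4} with $\|X\|\ge1$. Then $x$ always yields a solution of $J$. This proves PLS-hardness.

If $\chi\ne0$, take in addition a coloring as in Fact~\ref{fa:3}(ii). Scale its grid to $[-\frac12,\frac12]^2$ and split each grid square into two triangles. Send the colors to the cube roots of unity, in the order that gives the boundary winding number $1$, and interpolate linearly. Between the square and the unit circle, interpolate the modulus and the argument along rays to those of the identity. This gives a $1$-admissible map $Z_1$ that is computable in polynomial time and has a Lipschitz constant of polynomial bit length. It satisfies $|Z_1|<1/2$ only in triangles with all three colors.

Put $Z(z)=Z_1(z^\ell)$ and $X=X_Z$. If $\|X(x)\|<1$, then $\zeta(x)^\ell$ lies in such a triangle by Lemma~\ref{le:4}. We find the triangle by testing the grid squares near an approximation of this point. So $x$ solves either the coloring instance or the \textsc{Iter} instance. By Fact~\ref{fa:3}(iii), \textsc{Minimax}$(\M)$ is CLS-hard.
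\end{proof}

\end{document}
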